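# Discrete Diffusion in Subpolynomially Many Score Evaluations: Samplers of Arbitrary Order via a Lattice Gas Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion models promise to generate $d$ tokens with far fewer than $d$ network evaluations. Existing guarantees of this kind rely mostly on the tokens being nearly independent overall, or on a sparse dependency structure. We show that smoothness of the score is enough. For every $K\ge3$, we construct a sampler that reaches total variation error $\epsilon$ with $\widetilde O((d/\epsilon)^{3/(K-2)})$ score evaluations in total, provided that the mixed differences of $\log p_t$ up to order $K+1$ are summable at each token and the score is uniformly accurate. The sampler covers masked and uniform diffusion, needs no knowledge of which tokens interact, and has constants independent of the vocabulary size. Consequently, $(d/\epsilon)^{o(1)}$ evaluations suffice for high-temperature Gibbs measures with dense many-body interactions, for mixing hidden Markov models, and for lattice Ising models at every temperature above the critical one. The proof represents a backward step as a dilute lattice gas, and uses score evaluations to pass messages between tokens that cancel the discretization error order by order.

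## 1 Introduction

The cost of a discrete diffusion model at inference time is the number of evaluations of its score network. One evaluation predicts all $d$ tokens, but separately. Updating many tokens at once therefore loses the dependence among them, while updating one at a time costs as much as autoregression.

Ren et al. [1] analyzed this trade-off through stochastic integrals. They obtained $\widetilde O(d^2)$ steps for $\tau$-leaping and $\widetilde O(d)$ for uniformization, and conjectured that the linear rate is optimal. Some polynomial cost is indeed unavoidable for worst-case targets [2, 3]. This leaves open the cost of regular targets, in which every token depends appreciably on others but its total dependence is bounded. Their total correlation is typically $\Theta(d)$, and the usual parallel update needs $\Omega(\sqrt d)$ steps even in the simplest example (Section 2.2).

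We show that, for smooth and accurate scores, **no positive power of $d$ is necessary**. The starting observation is that the output of a sampler does not record when each token was changed. The interaction lost between two simultaneous changes can thus be restored by slightly exaggerating the interaction between new changes and earlier ones. We prove that such corrections exist to every order, that each costs a bounded number of evaluations, and that the remaining error is only linear in $d$.

### 1.1 Contributions

- We give a procedure that estimates any connected expression in the token interactions, at all positions simultaneously, with a number of evaluations independent of $d$ (Proposition 3.4).
- We construct update rules of arbitrary order, whose error in total variation is at most $Cd\kappa^{K+1}$ for a step parameter $\kappa$ (Theorem 3.5).
- We deduce the bound $\widetilde O((d/\epsilon)^{3/(K-2)})$ (Theorem 4.4) and verify its smoothness hypothesis for every $K$ in three standard families (Proposition 4.3). To our knowledge, this is the first subpolynomial bound on the total number of evaluations that allows both dense interactions and total correlation of order $d$.

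### 1.2 Related Works

**Theory of Discrete Diffusion Models.** Following [4] and [1], the rate of $\tau$-leaping for uniform diffusion was improved to $\widetilde O(d)$ [5]. Second-order solvers were introduced in [6], and Gibbs correctors improve the dependence on accuracy [7]. The bounds in [2, 5, 8] adapt to total correlation, dual total correlation, or refinements of them. For random empirical measures, uniform diffusion with approximate scores needs $\widetilde\Theta(\sqrt d)$ evaluations [3]. Hidden forests have been treated by probing the denoiser at hypothetical states [9]. We also query hypothetical states, but never recover a dependency graph. The sublinear bounds in [10, 11] count parallel rounds, each containing many evaluations.

**Continuous Sampling.** For general targets and sufficiently accurate approximate scores, the complexity of continuous diffusion is $\widetilde\Theta(\sqrt d)$ [12, 13]. Well-conditioned log-concave distributions can be sampled with $d^{o(1)}$ exact gradient queries [14]. Our result is a discrete counterpart of the latter statement. It assumes more smoothness, and its proof does not use that work.

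**Techniques.** Raising the weak order by perturbing the dynamics is the idea behind modified-equation integrators [15]. Our random roles are a form of color coding [16]. The remainder estimate combines the Kirkwood–Salsburg argument for lattice gases [17] with Le Cam's use of convolution algebras [18]. Deriving Taylor bounds from zero-freeness is in the spirit of Barvinok's interpolation method [19].

## 2 Preliminaries

### 2.1 Discrete Diffusion Models

Let $\mathbb S$ be a finite vocabulary and $p_0$ a distribution on $\mathbb S^d$. In the forward process, each token is independently resampled at rate one from a law $\pi$. The token kernel is
$$P_\tau(a\mid b)=e^{-\tau}\mathbf 1_{a=b}+(1-e^{-\tau})\pi(a).$$
Uniform $\pi$ gives uniform diffusion, and a point mass at a mask symbol gives masked diffusion.

Let $p_t$ be the law at time $t$. We assume $p_t>0$ for $t>0$. This is automatic for uniform diffusion, and holds for masked diffusion if every mask-free sequence has positive probability.

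Write $x^{i\to a}$ for $x$ with token $i$ replaced by $a$. One **score evaluation** at $(t,x)$ returns estimates $\widehat s_t(x;i,a)$ of
$$s_t(x;i,a)=\frac{p_t(x^{i\to a})}{p_t(x)}\qquad\text{for all }a\text{ and all }i\text{ with }\pi(x_i)>0 .$$
For masked diffusion, this is one call to the usual denoiser.

### 2.2 Error Analysis of Factorized Updates

Let $p_0$ consist of $d/2$ independent pairs of unbiased signs, each with correlation $1/2$. The standard masked sampler assigns the positions i.i.d. to $N$ steps, and in each step draws the assigned tokens independently from the exact denoiser.

A pair falls in a single step with probability at least $1/N$, and then loses its correlation. The sum of the $d/2$ pair products thus has its mean shifted by at least $d/(4N)$, and has variance at most $d/2$ under both laws. By Chebyshev's inequality, the total variation error is at least $1-64N^2/d$. No choice of time grid avoids $N=\Omega(\sqrt d)$, so the update rule itself must change.

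## 3 Lattice Gas Formulation of Discrete Diffusion Models

Fix an integer $K\ge3$ and a number $L\ge1$. Unless stated otherwise, constants $C,c$ depend only on $(K,L)$.

### 3.1 The Backward Step as a Dilute Gas

**Definition 3.1 (Gas).** A *gas* consists of a finite set $I$ of sites, a finitely supported law $\nu_i$ of *marks* at each site, and real functions $\varphi_A(b_A)$ of the marks for $A\subseteq I$, $|A|\ge2$. A *configuration* is a set $Y\subseteq I$ of *particles* with marks $b_Y$. The law at *fugacity* $u$ is
$$\mathcal G_u(Y,b_Y)\propto u^{|Y|}e^{\Phi(b_Y)}\prod_{i\in Y}\nu_i(b_i),\qquad \Phi(b_Y)=\sum_{A\subseteq Y,\,|A|\ge2}\varphi_A(b_A).$$
A *query* shows a configuration $(Y,b_Y)$ and returns to each $j\notin Y$, for each mark $a$, the *response*
$$F_j(a)=\sum_{\emptyset\ne A\subseteq Y}\varphi_{A\cup\{j\}}(b_A,a).$$
The gas is *regular* if $\varphi_A=0$ for $|A|>K$ and $\sum_{A\ni i}\|\varphi_A\|_\infty\le L$ for all $i$.

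For a function $f$ on $\mathbb S^d$, define the mixed difference
$$\Delta_Af(x,y)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}f(y_B,x_{-B}).$$

**Proposition 3.2 (Gas Formulation of the Backward Step).** *Let $t>0$, $0<\kappa\le1$, $\tau=\kappa^2(1\wedge t)/8$ and $\bar u=\kappa^2$. Given $x$, put $I=\{i:\pi(x_i)>0\}$ and*
$$u_i(a)=s_t(x;i,a)\frac{P_\tau(x_i\mid a)}{P_\tau(x_i\mid x_i)}\quad(a\ne x_i),\qquad U_i=\sum_{a\ne x_i}u_i(a).$$
*Then $U_i\le\bar u/2$. Define a gas by $\varphi_A(y_A)=\Delta_A\log p_t(x,y)$ and*
$$\nu_i(a)=\frac{(1+\bar u)u_i(a)}{\bar u(1+U_i)}\quad(a\neq x_i),\qquad \nu_i(x_i)=\frac{\bar u-U_i}{\bar u(1+U_i)}.\tag{3.1}$$
*If $(Y,b_Y)\sim\mathcal G_{\bar u}$, then $(b_Y,x_{-Y})$ has the law of the forward process at time $t$ given that it equals $x$ at time $t+\tau$. A query costs one score evaluation, since*
$$F_j(a)=\log s_t((b_Y,x_{-Y});j,a)-\log s_t(x;j,a).\tag{3.2}$$

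The proof is in Appendix A.1. We will sample this gas by starting from the empty configuration and raising the fugacity in small steps.

### 3.2 Diagrams and Relays

During one such step, every site is a *particle*, a *candidate* for becoming a particle, a *helper*, or *idle*. Each non-idle site $i$ carries marks $b_i^1,b_i^2,\dots$, of which finitely many are used. The first mark of a particle is its mark in the configuration. All other marks are fresh independent draws from $\nu_i$.

**Definition 3.3 (Diagram).** A *labelled edge* on the set of *roles* $[n]$ is a subset $e$ of size at least two, together with a mark index $r_e(\rho)$ for each $\rho\in e$. If distinct sites $i_1,\dots,i_n$ play the roles, $\varphi_e$ denotes the interaction of $\{i_\rho:\rho\in e\}$ at the marks $b_{i_\rho}^{r_e(\rho)}$.

A *diagram of type $(n,k)$*, where $1\le k\le n$, is a finite family of labelled edges forming a connected hypergraph on $[n]$. Each edge carries a real polynomial $g_e$ in $z,e^z,e^{-z}$ with $g_e(0)=0$. The *value* of the diagram is $\prod_eg_e(\varphi_e)$. For $n=1$ there are no edges, and the value is $1$.

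A response reveals only interactions that involve the responding site. The other factors of a diagram must be passed to it.

To arrange this, order the edges $e_1,\dots,e_E$ so that $e_l$ meets $R_{l-1}=\{1\}\cup e_1\cup\dots\cup e_{l-1}$. Call the smallest role in $e_l\cap R_{l-1}$ the *receiver* of $e_l$, and its other roles the *senders*.

> **Algorithm 1: Relay for a diagram of type $(n,k)$**
>
> Candidates take role $1$. Particles and helpers take independent uniform roles in $\{2,\dots,k\}$ and $\{k+1,\dots,n\}$ respectively, or no role if that set is empty. Each site with a role sets a register $v=1$.
>
> For $l=E,\dots,1$:
> 1. Each site with a sender role tosses a coin $\sigma\in\{\pm1\}$ of mean $v/C_l$, and resets $v$ to $1$.
> 2. For each sign vector $\xi$ indexed by the sender roles, and each set $R$ of sender roles, make one query. It shows the sites that have a role $\rho\in R$ and coin $\xi_\rho$. Each site $j$ with the receiver role reads its response $F_j^{\xi,R}$. All sites use the marks specified by $r_{e_l}$.
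> 3. Each site $j$ with the receiver role multiplies its register by
> $$C_l^{|e_l|-1}\sum_\xi\Big(\prod_\rho\xi_\rho\Big)\,g_{e_l}\Big(\sum_R(-1)^{|e_l|-1-|R|}F_j^{\xi,R}\Big).$$
>
> Each candidate $i$ outputs its register $v_i$.

A register is an entire function of the responses read by its own site. We choose $C_E,\dots,C_1\geq 2$ successively, so that $|v|\le C_l/2$ in step 1 whenever these responses are complex numbers of modulus at most $2L$. The number of queries depends only on the diagram.

**Proposition 3.4 (Relay).** *Consider a regular gas, and condition on types, marks and roles. If some role is unoccupied, then $\mathbb Ev_i=0$ for every candidate $i$. If every role is occupied by exactly one site, then $\mathbb Ev_i$ is the value of the diagram.*

The proof is in Appendix A.2. Roles occupied by several sites produce further terms, which will be cancelled at higher orders.

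### 3.3 Raising the Fugacity

The step has three small parameters $h,\theta,\lambda$, and its input has fugacity $u=\theta\lambda$. A *program* is a finite list of diagrams $D$. Each comes with a real number $c_D$ and a monomial $\mathfrak n_D$ in $(h,\theta,\lambda)$ that is divisible by $h$ or by $\theta$. Put $M=3e^{2L}$.

> **Algorithm 2: Growth step**
>
> 1. Each site outside the input set $Y$ independently becomes a helper with probability $\lambda$, a candidate with probability $Mhu$, and idle otherwise. Draw the marks.
> 2. Query $(Y,b_Y)$. Each candidate $i$ reads $F_i=F_i(b_i^1)$.
> 3. Run Algorithm 1 for each diagram $D$, with fresh roles and coins. Set $V_i=\sum_Dc_D\mathfrak n_Dv_i^D$.
> 4. Independently add each candidate $i$ to $Y$, with mark $b_i^1$, with probability $e^{F_i}(1+V_i)/M$.

All responses are clipped to $[-L,L]$, which has no effect for a regular gas. For a fixed program and small enough parameters, all the probabilities lie in $[0,1]$.

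**Theorem 3.5 (Growth Steps of Arbitrary Order).** *There are a program and constants $\kappa_0\in(0,1/2]$ and $C$, depending only on $(K,L)$, with the following property. For every regular gas and all $0<h,\theta,\lambda\le\kappa\le\kappa_0$, Algorithm 2 maps $\mathcal G_u$ to a law within total variation distance $C|I|\kappa^{K+1}$ of $\mathcal G_{(1+h)u}$.*

To illustrate, take two sites with interaction $\varphi$. To leading order in $u$, the empty program gives the pair the weight $u^2[(1+2h)e^\varphi+h^2]$, whereas the target is $u^2(1+h)^2e^\varphi$. The discrepancy comes from two simultaneous additions. A one-edge diagram with $\mathbb EV_i=\frac h2(1-e^{-\varphi})$ adds exactly the missing $u^2h^2(e^\varphi-1)$.

Appendix A.3 carries out this cancellation in general, and Appendix B bounds the remainder.

## 4 Error Analysis of Discrete Diffusion Models

### 4.1 Algorithm

Let $0<\delta<1\le T$. Set $t_0=\delta$ and $t_{n+1}=t_n+\kappa^2(1\wedge t_n)/8$, and let $N$ be the first index with $t_N\ge T$. Let $N_\kappa$ be the least integer with $\kappa^2(1+\kappa)^{-N_\kappa}\le\kappa^{K+1}$. Then
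$$N\le C\kappa^{-2}(T+\log\delta^{-1}),\qquad N_\kappa\le C\kappa^{-1}\log\kappa^{-1}.$$

> **Algorithm 3: Discrete diffusion inference**
>
> Draw $x\sim\pi^{\otimes d}$. For $n=N-1,\dots,0$:
> 1. Evaluate the score at $(t_n,x)$, and form the mark laws (3.1) with $\widehat s$ in place of $s$.
> 2. Start from $Y=\emptyset$. For $m=N_\kappa,\dots,1$, apply Algorithm 2 with the program of Theorem 3.5, $h=\lambda=\kappa$ and $\theta=\kappa(1+\kappa)^{-m}$. Compute the responses by (3.2) with $\widehat s$.
> 3. Set $x\leftarrow(b_Y,x_{-Y})$.
>
> Output $x$. Its law is denoted by $\widehat q$.

The arithmetic cost is $O(d|\mathbb S|)$ per evaluation, with a constant depending on $(K,L)$.

### 4.2 Assumptions

Define the interaction strengths $J_t(A)=\max_{x,y}|\Delta_A\log p_t(x,y)|$.

**Assumption 4.1 (Smoothness of the Score).** For all $t>0$ and $i\in[d]$,
$$\sum_{A\ni i,\ 2\le|A|\le K+1}J_t(A)\le L.$$

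The terms with $|A|=2$ measure the total influence of the other tokens on the log-score at $i$. The remaining terms are its higher derivatives. The constant $L$ need not be small, and any set of tokens may interact.

**Assumption 4.2 (Uniformly Accurate Score).** Every returned entry satisfies $|\log\widehat s_t-\log s_t|\le\epsilon_{\rm sc}\le\log2$.

A uniform bound is also assumed in [4]. It is stronger than the average score-entropy bound in [1]. We need it because the relays query states that are not distributed according to $p_t$.

**Proposition 4.3 (Smooth Targets).** *In each of the following families, Assumption 4.1 holds for every $K$ and every $\pi$, with $L$ independent of $d$ and of the vocabulary size.*

1. *Gibbs measures proportional to $\prod_i\mu_i(z_i)\exp(\sum_eW_e(z_e))$ on any hypergraph on $[d]$, where $\sum_{e\ni i}15^{|e|}(\exp\|W_e\|_\infty-1)\le1$ for all $i$.*
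2. *Markov chains, possibly inhomogeneous, whose transitions satisfy $M_l(z,z')\ge\alpha M_l(\tilde z,z')$ for all $l,z,\tilde z,z'$ and a fixed $\alpha\in(0,1)$.*
3. *Ferromagnetic nearest-neighbor Ising models on finite subsets of $\mathbb Z^D$, with zero field, free boundary, fixed $D$ and fixed $\beta<\beta_c(D)$.*

*The variables may be latent, each emitting its token through an arbitrary channel. The positions may be permuted in an unknown way.*

### 4.3 Error Analysis

**Theorem 4.4 (Error Analysis of Algorithm 3).** *Under Assumptions 4.1 and 4.2, for $\kappa\le\kappa_0$, Algorithm 3 makes at most $CNN_\kappa$ score evaluations, and*
$$\mathrm{TV}(p_0,\widehat q)\le d(e^{-T}+\delta)+CdN\log(\kappa^{-1})\,(\epsilon_{\rm sc}+\kappa^K).$$
*Given $\epsilon\in(0,1)$, put $\Lambda=4d/\epsilon$ and choose*
$$T=\log\Lambda,\qquad\delta=\Lambda^{-1},\qquad\kappa=c\,(\Lambda\log^2\Lambda)^{-1/(K-2)}.$$
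*If $\epsilon_{\rm sc}\le\kappa^K$, then $\mathrm{TV}(p_0,\widehat q)\le\epsilon$, and the total number of evaluations is $\widetilde O((d/\epsilon)^{3/(K-2)})$.*

**Corollary 4.5 (Subpolynomial Complexity).** *Fix a family in Proposition 4.3, or any family satisfying Assumption 4.1 for every $K$ uniformly in $d$. For every $\eta>0$ there is $C_\eta$ such that masked and uniform diffusion reach total variation error $\epsilon$ with at most $C_\eta(d/\epsilon)^\eta$ score evaluations, provided $\epsilon_{\rm sc}\le C_\eta^{-1}(\epsilon/d)^{1+\eta}$.*

The corollary follows by taking $K>2+3/\eta$. The other proofs are in Appendix C. As in [1], the error has three sources:

- **Truncation Error:** The term $d(e^{-T}+\delta)$ comes from the two ends of the time interval.
- **Approximation Error:** The term with $\epsilon_{\rm sc}$ requires an accuracy only slightly finer than $\epsilon/d$ per entry.
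- **Discretization Error:** The term with $\kappa^K$ stays linear in $d$ at every order. A direct Taylor bound would involve $(d\kappa)^{K+1}$ and give no speedup.

## 5 Conclusion

For smooth and uniformly accurate scores, the optimal exponent of the dimension in discrete diffusion sampling is zero. This holds even when the total dependence in the data grows linearly with the number of tokens.

The result has three limitations. The program comes from a finite symbolic computation, but its size grows very quickly with $K$, so the construction is not yet a practical solver. We do not know whether an average score-entropy bound can replace Assumption 4.2. Finally, Assumption 4.1 involves higher derivatives and excludes hard constraints. The continuous result [14] suggests that a bound on pairwise influences alone may suffice, and we leave this open.

## Appendix A. Mathematical Framework of the Growth Step

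### A.1 Proof of Proposition 3.2

Token $i$ has been resampled by time $t$ with probability $1-e^{-t}$, independently of the other tokens. Hence
$$\sum_as_t(x;i,a)=\frac1{p_t(x_i\mid x_{-i})}\le\frac1{(1-e^{-t})\pi(x_i)}.$$
Since $P_\tau(x_i\mid x_i)\ge e^{-\tau}$, we obtain
$$U_i\le\frac{e^\tau-1}{1-e^{-t}}\le\frac{4\tau}{1\wedge t}=\frac{\bar u}2.$$

The backward law is proportional to $p_t(y)\prod_iP_\tau(x_i\mid y_i)$. Put $B=\{i:y_i\ne x_i\}$. The law vanishes unless $B\subseteq I$, and by Möbius inversion it is then proportional to $e^{\Phi(y_B)}\prod_{i\in B}u_i(y_i)$.

The function $\varphi_A$ vanishes if $y_i=x_i$ for some $i\in A$, so a particle with mark $x_i$ does not interact. The image of $\mathcal G_{\bar u}$ therefore has the same form, with single-site factors
$$\frac{\bar u\,\nu_i(a)}{1+\bar u\,\nu_i(x_i)}=u_i(a).$$
Formula (3.2) also follows from Möbius inversion. ∎

### A.2 Proof of Proposition 3.4

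*Every role is occupied once.* If $\xi$ equals the senders' coins, the argument of $g_{e_l}$ in step 3 is $\varphi_{e_l}$, by Möbius inversion. Otherwise some sender is never shown, and the alternating sum is zero. Since $g_{e_l}(0)=0$, the receiver's factor is $C_l^{|e_l|-1}g_{e_l}(\varphi_{e_l})\prod\sigma$.

Thus processing $e_l$ multiplies the product of all registers by $g_{e_l}(\varphi_{e_l})$ in conditional expectation. Each role $\rho\ne1$ is a sender in the lowest-numbered edge containing it, so its final register is $1$. The final product is therefore $v_i$.

*Some role is unoccupied.* Call a role *symmetric* if negating all registers of that role preserves the joint law of the registers. An unoccupied role is symmetric at the start.

Suppose $\rho\in R_l$ is symmetric just before $e_l$ is processed. If $\rho$ is the receiver or lies outside $e_l$, it remains symmetric and belongs to $R_{l-1}$. If $\rho$ is a sender, negating its registers amounts in law to flipping all its coins. This negates the factor in step 3 at every receiving site. The receiver, which lies in $R_{l-1}$, is then symmetric.

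By induction, role $1$ is symmetric at the end, so $\mathbb Ev_i=0$. ∎

### A.3 Order Conditions

For a program and a regular gas, let $\mathcal O$ be the output law of Algorithm 2 on input $\mathcal G_u$, and let $\mathcal T=\mathcal G_{(1+h)u}$. For marks in the supports of the $\nu_i$, define the *defect*
$$\mathcal E_I(Y,b_Y)=\frac{\mathcal O(Y,b_Y)-\mathcal T(Y,b_Y)}{\prod_{i\in Y}\nu_i(b_i)}.$$
It is a power series in $(h,\theta,\lambda)$. We write $[\mathfrak m]$ for the coefficient of a monomial $\mathfrak m$, and often suppress the marks.

**Proposition A.1.** *There is a program such that, for every regular gas, $\mathcal E_I$ has no terms of total degree at most $K$.*

*Proof.* Restricting a gas to subsets of its sites, put
$$\widehat{\mathcal E}_A(Y)=\sum_{Y\subseteq B\subseteq A}(-1)^{|A\setminus B|}\mathcal E_B(Y),\qquad\text{so that}\qquad\mathcal E_I(Y)=\sum_{Y\subseteq A\subseteq I}\widehat{\mathcal E}_A(Y).\tag{A.1}$$
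Steps 1 and 2 hold for every program.

**Step 1: Which monomials occur.** Let $|A|=n$, $|Y|=k$ and $\mathfrak m=h^{m_1}\theta^{m_2}\lambda^{m_3}$. We claim that $[\mathfrak m]\widehat{\mathcal E}_A(Y)=0$ unless
$$m_1\ge1,\qquad m_2\ge k,\qquad m_3\ge n,\qquad(m_1,m_2)\ne(1,k).\tag{A.2}$$

At $h=0$ there are no candidates, and $\mathcal O=\mathcal T$. This gives the first condition. Every particle and every candidate carries a factor $u$, which gives the second.

For the third, temporarily give each site its own $\lambda_i$ in its fugacity and type probabilities, leaving the $\mathfrak n_D$ unchanged. Setting $\lambda_i=0$ deletes site $i$ if $i\notin Y$, and annihilates the defect if $i\in Y$. In both cases $\widehat{\mathcal E}_A(Y)$ vanishes, so it is divisible by $\prod_{i\in A}\lambda_i$.

For the last, work modulo $h^2$ and $\theta^{k+1}$. The output $Y$ then arises either from $k$ particles, or from $k-1$ particles and one added candidate. The correction $V_i$ does not contribute, because each $\mathfrak n_D$ is divisible by $h$ or $\theta$. Both laws, divided by $\prod\nu_i(b_i)$, reduce to $u^k(1+kh)e^{\Phi(b_Y)}$.

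**Step 2: Form of the coefficients.** Let $\mathcal A_n$ be the algebra of real polynomials in the quantities $\varphi_e$ and $\exp(\pm\varphi_e)$, with $e$ ranging over labelled edges on $[n]$. Let all marks be independent, with $b_i^r\sim\nu_i$. For each $(\mathfrak m,n,k)$ there is $G\in\mathcal A_n$, depending on the program but not on the gas, such that
$$e^{-\Phi(b_{[k]})}\,[\mathfrak m]\widehat{\mathcal E}_{[n]}([k],b_{[k]})=\mathbb E\big[G\mid b^1_{[k]}=b_{[k]}\big].\tag{A.3}$$

To see this, fix the types, roles and coins. Every response is then a sum of quantities $\varphi_e$. Given the marks, the unnormalized weight of a run is thus a polynomial in $(h,\theta,\lambda)$ with coefficients in $\mathcal A_n$. There are finitely many runs to sum over. The unnormalized weight of $\mathcal T$ has the same form.

The normalizing constants have constant term $1$. The coefficients of their reciprocals are therefore polynomials in expectations of elements of $\mathcal A_n$. A product of expectations becomes a single expectation when each new factor uses unused mark indices. This proves (A.3).

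The algorithm treats all sites alike. Hence (A.3) applies to any pair $Y\subseteq A$, under every bijection $A\to[n]$ that maps $Y$ onto $[k]$.

**Step 3: The first remaining coefficient is connected.** Order the monomials of degree at most $K$ by their power of $h$, and then by total degree, breaking ties arbitrarily. Every proper divisor of a monomial precedes it. Suppose that, for the current program, all coefficients of $\mathcal E$ preceding $\mathfrak m$ vanish for all regular gases.

Suppose $I=I_1\sqcup I_2$ and no nonzero interaction meets both parts. Then $\mathcal O$ and $\mathcal T$ both factorize. Writing $Y_j=Y\cap I_j$, and $\mathcal T_j$ for the target on $I_j$ divided by its mark probabilities,
$$\mathcal E_I=\mathcal E_{I_1}\mathcal T_2+\mathcal T_1\mathcal E_{I_2}+\mathcal E_{I_1}\mathcal E_{I_2}.$$
The defects have no constant term, and no term that properly divides $\mathfrak m$. Therefore
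$$[\mathfrak m]\mathcal E_I(Y)=\mathbf 1_{Y_2=\emptyset}\,[\mathfrak m]\mathcal E_{I_1}(Y_1)+\mathbf 1_{Y_1=\emptyset}\,[\mathfrak m]\mathcal E_{I_2}(Y_2).$$
Substituting into (A.1) shows that $[\mathfrak m]\widehat{\mathcal E}_A=0$ whenever $A$ splits into two nonempty parts that do not interact.

The element $G$ in (A.3) is a finite sum of products of functions of single variables $\varphi_e$. Write each factor as $g(0)+(g-g(0))$ and expand. Then $G$ becomes a linear combination of products whose factors all vanish at $0$. Grouping the products by their underlying unlabelled hypergraph gives $G=\sum_{\mathcal H}G^{\mathcal H}$.

Set to zero all interactions outside a hypergraph $\mathcal H_0$. This preserves regularity and replaces $G$ by $\sum_{\mathcal H\subseteq\mathcal H_0}G^{\mathcal H}$. If $\mathcal H_0$ is disconnected on $[n]$, the conditional expectation of this sum is zero, by the splitting property just proved. Induction on $\mathcal H_0$ shows that each disconnected $G^{\mathcal H}$ has conditional expectation zero.

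We discard these terms. Thus (A.3) holds with $G$ a linear combination of values of diagrams of type $(n,k)$.

**Step 4: Cancelling one coefficient.** Let $k\ge1$, and suppose (A.2) holds. Then
$$\mathfrak n=\frac{\mathfrak m}{h\theta^k\lambda^n}$$
is a monomial divisible by $h$ or $\theta$. Append the diagrams of $G$ to the program with the monomial $\mathfrak n$, multiplying their coefficients by
$$-\frac{(k-1)^{k-1}(n-k)^{n-k}}{k!\,(n-k)!}\qquad(0^0=1).\tag{A.4}$$

We examine the resulting change in $\mathcal O$. Every term of the change contains $\mathfrak n$ and at least one candidate. Each candidate carries a factor $h$, so the terms with two or more candidates are divisible by $h^{m_1+1}$.

With exactly one candidate $i$, the change is linear in the new registers, and only their means matter. By Proposition 3.4, these means vanish unless there are at least $k-1$ particles and $n-k$ helpers. All such terms are therefore divisible by $\mathfrak m$. Only those with exactly $k-1$ particles and $n-k$ helpers contribute to $[\mathfrak m]$, and they affect only outputs of size $k$ or $k-1$.

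Fix an output $Y$ of size $k$, a candidate $i\in Y$, and a helper set $A\setminus Y$. The idle probabilities and the normalizing constant have constant term $1$. To leading order, the new register is multiplied by
$$u^{k-1}e^{\Phi(b_{Y\setminus i})}\cdot Mhu\cdot\lambda^{n-k}\cdot\frac{e^{F_i}}M\cdot\mathfrak n=\mathfrak m\,e^{\Phi(b_Y)}.$$

Only bijective assignments of roles contribute. Counting the choice of $i$, there are $k!(n-k)!$ of them, and each has probability $(k-1)^{-(k-1)}(n-k)^{-(n-k)}$. By Proposition 3.4, (A.3) and (A.4), the coefficient $[\mathfrak m]\mathcal E_I(Y)$ changes by exactly
$$-\sum_{A\supseteq Y,\ |A|=n}[\mathfrak m]\widehat{\mathcal E}_A(Y).$$

**Step 5: Induction.** Start with the empty program, and treat the monomials in order. For the current $\mathfrak m$, take $k=K,\dots,1$ in turn, recomputing the defect each time. For each $k$, apply Step 4 simultaneously to all $n\ge k$ allowed by (A.2). There are finitely many, since $n\le m_3\le K$.

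By (A.1), this removes $[\mathfrak m]\mathcal E_I(Y)$ for $|Y|=k$ without affecting larger sets. Apart from $\mathfrak m$, only its proper multiples and the multiples of $h^{m_1+1}$ are affected. None of these precedes $\mathfrak m$, so the hypothesis of Step 3 is preserved.

After $k=1$, the coefficient vanishes for all $Y\ne\emptyset$. It also vanishes for $Y=\emptyset$, because both laws have total mass one. There are finitely many monomials, so the construction terminates. ∎

## Appendix B. Results for Dilute Systems

### B.1 A Logarithm of Linear Size

Give each site $i\in I$ a finite state space $\Omega_i$ and an additional state $0$. A *term on $A$* is a complex function of $\omega_A$ that vanishes whenever $\omega_i=0$ for some $i\in A$.

By Möbius inversion, every function has a unique expansion $g=\sum_Ag_A$ into such terms. The norm $\|g\|_*=\sum_A\|g_A\|_\infty$ is submultiplicative, since a product of terms on $A$ and $B$ is a term on $A\cup B$.

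**Lemma B.1.** *Let $\mathfrak B$ be a commutative unital complex Banach algebra. Suppose a function $H$ and weights $w_i(s)\in\mathfrak B$ satisfy, for all $i$,*
$$\sum_{A\ni i}\|H_A\|_\infty\le C_0,\qquad H_\emptyset=0,\qquad\sum_{s\in\Omega_i}\|w_i(s)\|\le\tfrac12e^{-C_0}.$$
*Then*
$$Z=\sum_\omega e^{H(\omega)}\prod_{i:\,\omega_i\ne0}w_i(\omega_i)$$
*has a logarithm of norm at most $|I|$. This logarithm vanishes when all weights vanish, and is holomorphic in any parameters on which $H$ and $w$ depend holomorphically.*

*Proof.* For $B\subseteq I$, let $Z_B$ be the sum restricted to $\omega$ that vanish outside $B$. Let $\langle g\rangle_B$ be $Z_B^{-1}$ times the same sum with $g$ inserted. We prove by induction on $|B|$ that $Z_B$ is invertible and that $\|\langle g\rangle_B\|\le\|g\|_*$. The case $B=\emptyset$ is clear.

For $i\in B$ and $s\in\Omega_i$, put $H^{i,s}=H(s,\cdot)-H(0,\cdot)$, so that $\|H^{i,s}\|_*\le C_0$. Then $Z_B=Z_{B\setminus i}Q_i$, where
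$$Q_i=1+\sum_sw_i(s)\big\langle e^{H^{i,s}}\big\rangle_{B\setminus i}.$$
By induction, $\|Q_i-1\|\le1/2$. Hence $Z_B$ is invertible and $\|Q_i^{-1}\|\le2$.

If $g$ is a term on a nonempty $A\subseteq B$, choose $i\in A$. Then
$$\langle g\rangle_B=Q_i^{-1}\sum_sw_i(s)\big\langle g(s,\cdot)e^{H^{i,s}}\big\rangle_{B\setminus i}$$
has norm at most $\|g\|_\infty$. Terms on $A\not\subseteq B$ contribute zero, and $\langle1\rangle_B=1$. Linearity completes the induction.

Adding the sites one at a time now expresses $Z$ as a product of $|I|$ factors within $1/2$ of $1$. The sum of their power-series logarithms has the stated properties. ∎

### B.2 Proof of Theorem 3.5

Use the program of Proposition A.1. Let $\mathfrak B$ be the algebra of power series in commuting variables $X_{i,a}$ with summable coefficients, under the $\ell^1$ norm. Identify a law $P$ with
$$\sum_{Y,b_Y}P(Y,b_Y)\prod_{i\in Y}X_{i,b_i}.$$
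Then $\|P-P'\|=2\,\mathrm{TV}(P,P')$.

**A run as a dilute system.** Let $\omega_j=0$ if $j$ is idle. Otherwise let $\omega_j$ consist of its marks and its *record*: its type, roles, coins, and the outcome of step 4 of Algorithm 2. The number of possible records depends only on the program. Whether a site is shown in a query, and with which mark, depends only on its own state.

Let $(h,\theta,\lambda)$ range over a complex polydisc of radius $r_0$. Choose $r_0$ so small that $|V_j|\le1/2$ whenever all responses have modulus at most $2L$. On this domain, the coin probabilities have the form $(1\pm v/C_l)/2$ with $|v/C_l|\le1/2$. The addition probability $e^{F_j}(1+V_j)/M$ has modulus at most $1/2$.

For each record, the product of the probabilities of the site's coins and addition outcome is therefore $\exp f$. Here $f$ is a bounded holomorphic function of the parameters and of the boundedly many responses that the site reads. Put
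$$H(\omega)=\Phi(\text{input particles})+\sum_{j:\,\omega_j\ne0}f_{\text{record of }j}(\text{responses read by }j).$$

**Bounding $H$.** Expand each $f$ in the responses. By Cauchy's estimate, a coefficient of degree $n$ has modulus at most $C(2L)^{-n}$. The number of monomials of degree $n$ is polynomial in $n$.

Fix a record and a monomial of degree $n\ge1$. Its contribution at site $j$ is a sum over $A_1,\dots,A_n\ni j$ of terms on $A_1\cup\dots\cup A_n$, each bounded by $\prod_l\|\varphi_{A_l}\|_\infty$. Summed over $j$, the terms that involve a given site $i$ have total size at most
$$nL^{n-1}\sum_{A\ni i}|A|\,\|\varphi_A\|_\infty\le nKL^n.$$
For $n=0$, only $j=i$ contributes. Summing over monomials and records, and including $\Phi$, gives $\sum_{A\ni i}\|H_A\|_\infty\le C_0$ with $C_0=C_0(K,L)$.

**Applying Lemma B.1.** Let $\iota=1-\lambda-Mhu$ be the idle probability. Give particles, helpers and candidates the weights $u/\iota$, $\lambda/\iota$ and $Mhu/\iota$. Multiply each weight by the probabilities of the site's marks and roles, and by $X_{j,b_j^1}$ if $j$ belongs to the output.

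After decreasing $r_0$, these weights satisfy Lemma B.1, and $|\log\iota|\le1$. The resulting sum $Z$ obeys
$$\mathcal O=\iota^{|I|}Z/Z_u,$$
where $Z_u$ is the normalizing constant of $\mathcal G_u$. The lemma also applies, with $H=\Phi$, to $Z_u$ and to the numerator and denominator of $\mathcal T$. Hence
$$\mathcal O=\mathcal T e^\Gamma,\qquad\|\Gamma\|\le5|I|,\qquad\Gamma(0)=0,$$
with $\Gamma$ holomorphic on the polydisc.

By Proposition A.1, $e^\Gamma-1=(\mathcal O-\mathcal T)\mathcal T^{-1}$ has no terms of degree at most $K$. Neither does $\Gamma$. For parameters of modulus at most $\kappa<r_0$, the Schwarz lemma along the ray through them gives
$$\|\Gamma\|\le5|I|(\kappa/r_0)^{K+1}.$$
For positive parameters $\|\mathcal T\|=1$, so
$$\mathrm{TV}(\mathcal O,\mathcal T)\le1\wedge\tfrac12\big(e^{\|\Gamma\|}-1\big)\le\|\Gamma\|.\qquad∎$$

## Appendix C. Proofs of Error Analysis in Section 4

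### C.1 Proof Sketch

We first replace the gas of Proposition 3.2 by a regular gas, by deleting the interactions of more than $K$ tokens. The difference in responses is treated as an additional score error. We then apply Theorem 3.5 to each growth step and sum the errors.

### C.2 Discretization and Approximation Errors

Fix one iteration of Algorithm 3, with state $x$ and time $t$. The estimated $U_i$ are at most $\bar u$, because $\epsilon_{\rm sc}\le\log2$. The estimated mark laws are therefore well defined.

Let $\mathcal G$ be the gas with these mark laws and the true interactions. Each $u_i(a)$ is estimated within a factor $e^{\pm\epsilon_{\rm sc}}$. The image of $\mathcal G_{\bar u}$ is thus within a factor $e^{\pm2d\epsilon_{\rm sc}}$ of the true backward law, and within total variation distance $2d\epsilon_{\rm sc}$ of it.

Let $\mathcal G'$, $\Phi'$ and $F'$ be obtained by deleting all $\varphi_A$ with $|A|>K$. This gas is regular, since $\|\varphi_A\|_\infty\le J_t(A)$.

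**Lemma C.1.** *For every configuration on $Y$ and every $j\notin Y$, we have $|F_j|\le L$ and*
$$|\Phi-\Phi'|\le\sum_{\substack{A\subseteq Y\\|A|=K+1}}J_t(A),\qquad|F_j-F'_j|\le\sum_{\substack{j\in A\subseteq Y\cup\{j\}\\|A|=K+1}}J_t(A).$$

*Proof.* Order $Y$, and group its subsets of size greater than $K$ by their $K+1$ largest elements $A$. Let $Y_A$ be the set of elements below $\min A$. The sum over one group is $\sum_{B\subseteq Y_A}\varphi_{A\cup B}$. By Möbius inversion, this equals $\Delta_A\log p_t$ at the base point $(b_{Y_A},x_{-Y_A})$, so it is at most $J_t(A)$ in modulus.

For the responses, place $j$ last and keep only the subsets containing $j$. The same grouping by the two largest elements gives $|F_j|\le\sum_{i\neq j}J_t(\{i,j\})\le L$. ∎

Under either gas, the conditional probability that a site is a particle, given all other sites, is at most $ue^L$. Therefore
$$\mathbb P(A\subseteq Y)\le(ue^L)^{|A|}.\tag{C.1}$$
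The sum of the two KL divergences between $\mathcal G_{\bar u}$ and $\mathcal G'_{\bar u}$ is the difference of their expectations of $\Phi-\Phi'$. By Lemma C.1 and (C.1), it is at most $Cd\kappa^{2K+2}$. Pinsker's inequality gives
$$\mathrm{TV}(\mathcal G_{\bar u},\mathcal G'_{\bar u})\le Cd\kappa^{K+1}.$$

Next, run one growth step on the input $\mathcal G'_u$ in two ways: with the responses $F'$, and with the clipped estimated responses. Use the same input, types, marks and roles. By (C.1), the set $S$ of non-idle sites satisfies $\mathbb P(A\subseteq S)\le(C\kappa)^{|A|}$.

As long as all coins agree, the two runs make the same queries. Their responses at $j$ then differ by at most
$$2\epsilon_{\rm sc}+\sum_{j\in A\subseteq S,\ |A|=K+1}J_t(A).$$
Each site makes boundedly many random decisions, with probabilities that are Lipschitz in its clipped responses. Coupling these decisions and summing over $j\in S$, the runs disagree with probability at most $Cd(\kappa\epsilon_{\rm sc}+\kappa^{K+1})$.

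By Theorem 3.5, the implemented step therefore maps $\mathcal G'_u$ to a law within $Cd(\kappa\epsilon_{\rm sc}+\kappa^{K+1})$ of $\mathcal G'_{(1+\kappa)u}$.

The initial fugacity is at most $\kappa^{K+1}$. By (C.1), starting from $\emptyset$ costs at most $Cd\kappa^{K+1}$. Markov kernels contract total variation, so the errors of the $N_\kappa$ growth steps add. Uniformly in $x$, one iteration of Algorithm 3 is thus within
$$Cd\log(\kappa^{-1})\,(\epsilon_{\rm sc}+\kappa^K)\tag{C.2}$$
of the true backward step.

### C.3 Overall Error Bound

*Proof of Theorem 4.4.* All tokens have been resampled by time $t_N$, except with probability at most $de^{-T}$. None has been resampled by time $\delta$, except with probability at most $d\delta$. Hence
$$\mathrm{TV}(p_{t_N},\pi^{\otimes d})\le de^{-T},\qquad\mathrm{TV}(p_\delta,p_0)\le d\delta.$$
Summing (C.2) over the $N$ iterations proves the error bound. Each growth step makes a bounded number of queries, which proves the evaluation count.

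With the stated parameters, the truncation error is $\epsilon/2$. The remaining error is at most
$$Cd\kappa^{K-2}\log(\kappa^{-1})\log\Lambda\le C\epsilon\,c^{K-2}(1+\log c^{-1}).$$
For small $c$, this is at most $\epsilon/2$ and $\kappa\le\kappa_0$. The number of evaluations is at most $C\kappa^{-3}\log(\kappa^{-1})\log\Lambda=\widetilde O(\Lambda^{3/(K-2)})$. ∎

### C.4 Verification of Smoothness

*Proof of Proposition 4.3.* In all three cases $p_t(x)=\mathbb E\prod_ik_i(x_i\mid Z_i)$, where the channel $k_i$ combines emission and noise. Assumption 4.1 is invariant under permutations of the positions.

**Case 1.** Up to a constant and single-site factors, $p_t(x)$ is the expectation of $\prod_e\exp W_e$ under the product law proportional to $\prod_i\mu_i(\cdot)k_i(x_i\mid\cdot)$.

Expand in the factors $\exp W_e-1$. This gives a polymer partition function, whose polymers $\gamma$ are connected families of hyperedges, compatible when they are vertex-disjoint. The weight of $\gamma$ depends only on the tokens at its $|\gamma|$ vertices. It is bounded by $w(\gamma)=\prod_{e\in\gamma}f_e$, where $f_e=\exp\|W_e\|_\infty-1$.

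Let $S_n$ be the maximum over $i$ of $\sum w(\gamma)\exp(2|\gamma|)$, taken over polymers through $i$ with at most $n$ hyperedges. Removing a hyperedge through $i$ leaves components attached at distinct vertices of that hyperedge. Thus
$$S_{n+1}\le\max_i\sum_{e\ni i}f_e\exp(2|e|)(1+S_n)^{|e|}.$$
Since $2\exp(2)<15$, induction gives $S_n\le1$.

We use the cluster expansion theorem [20, Theorem 5.4]. Suppose weights $w'\ge0$ satisfy $\sum_{\gamma\not\sim\gamma_0}w'(\gamma)e^{|\gamma|}\le|\gamma_0|$ for every $\gamma_0$, where $\not\sim$ denotes incompatibility. Then the expansion of the log-partition function converges absolutely, and the clusters containing $\gamma_0$ have total absolute weight at most $w'(\gamma_0)e^{|\gamma_0|}$.

Apply this with $w'(\gamma)=w(\gamma)e^{|\gamma|}$. Up to a constant and single-site terms, it follows that $\log p_t=\sum_B\psi_B(x_B)$, with
$$\sum_{B\ni i}e^{|B|}\|\psi_B\|_\infty\le1.$$
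Hence $J_t(A)\le2^{|A|}\sum_{B\supseteq A}\|\psi_B\|_\infty$ for $|A|\geq2$. Since $B$ has at most $e^{|B|}$ subsets, $L=2^{K+1}$ suffices.

**A criterion for Cases 2 and 3.** Suppose the positions carry a metric whose balls grow polynomially, and that $J_t(\{i,j\})$ decays exponentially in the distance, uniformly in $t$. For distinct $i,j\in A$, we have $J_t(A)\le2^{|A|-2}J_t(\{i,j\})$. Choose $j$ farthest from $i$. The sum in Assumption 4.1 is then bounded by a series of the form $C\sum_\ell(1+\ell)^Ce^{-c\ell}$, which converges.

To bound $J_t(\{i,j\})$, let $\mathbb P'$ be the law of $Z$ given all noisy tokens except $i$ and $j$, and put
$$r(z,z')=\frac{\mathbb P'(Z_i=z,Z_j=z')}{\mathbb P'(Z_i=z)\,\mathbb P'(Z_j=z')}.$$
Then $\log p_t$ is the sum of a function independent of $x_i$, a function independent of $x_j$, and the logarithm of a weighted average of $r$. Therefore $J_t(\{i,j\})\le4\sup|\log r|$, where the supremum also runs over the conditioning.

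**Case 2.** Under $\mathbb P'$, the variables form a Markov chain with transitions proportional to $M_l(z,z')g_l(z')$, for some $g_l\ge0$. Any two rows of such a transition are within a factor $\alpha^{-2}$, so it contracts total variation by $1-\alpha^2$.

For $i<j$, apply the contraction to the first $j-i-1$ transitions after $i$, and the comparison of rows to the last. This gives $r\ge\alpha^2$ and $|r-1|\le\alpha^{-2}(1-\alpha^2)^{j-i-1}$. The criterion applies.

**Case 3.** Here $\mathbb P'$ is an Ising model with external fields, possibly infinite, that vanish at $i$ and $j$. All four values of $(Z_i,Z_j)$ therefore have probability at least $c(D,\beta)$. Hence $|\log r|\le C(D,\beta)\,|\mathrm{Cov}'(Z_i,Z_j)|$.

By the FKG inequality and [21], the covariance of two spins of a ferromagnet under arbitrary fields lies between $0$ and their zero-field correlation. By Griffiths' inequality and [22], that correlation decays exponentially in the distance for $\beta<\beta_c$, uniformly in the finite domain. The criterion applies again. ∎
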